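\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Notation}{Notation}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm{T}}}

\title{\LARGE \bf The Price of Stability in Exact Model Reduction of
Linear Switched Systems with Restricted Discrete Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many states it can cost to preserve stability when a
discrete-time linear switched system is reduced without changing its behavior
on the switching sequences accepted by an $N$-state automaton. If a system that
is exponentially stable under arbitrary switching has a reduced model of order
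$r\ge2$, then it has one of order at most $(2^N-1)r$ that is stable in the same
sense. When the number of modes is unrestricted, this bound is attained for all
$N$ and all $r\ge2$, even with deterministic automata. For $r=1$ the exact
bound is $N$. The worst-case cost remains exponential in $N$ if there are five
modes and stability is required only along admissible sequences.
\end{abstract}

\section{INTRODUCTION}

We consider discrete-time linear switched systems (DTLSSs)
\begin{equation}\label{eq:sys}
\Sigma\left\{
\begin{aligned}
&x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\quad x(0)=x_0,\\
&y(t)=C_{\sigma(t)}x(t),
\end{aligned}\right.
\end{equation}
whose mode $\sigma(t)$ is chosen externally from a finite set $Q$. Suppose that
only the mode sequences of a language $L$ can occur. Two DTLSSs are
$L$-equivalent if, for every input, they produce the same output at the end of
each such sequence. Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth
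\cite{source,journal} posed the problem of finding an $L$-equivalent system of
smaller order, and they gave a projection algorithm for regular $L$. The
problem of \cite{source} places no stability requirement on the result.

\textbf{Contribution of the paper}
We determine how far exact reduction can go once stability is required. Call a
DTLSS \emph{stable} if it is exponentially stable under arbitrary switching,
and put
\begin{equation}\label{eq:phi}
\Phi(N,r)=\begin{cases}N&\text{if } r=1,\\ (2^N-1)\,r&\text{if } r\ge2.\end{cases}
\end{equation}
Let $L$ be accepted by an automaton with $N$ states. We show that if a stable
DTLSS is $L$-equivalent to one of order $r$, then it is $L$-equivalent to a
stable one of order at most $\Phi(N,r)$. Our main result is that
\emph{this bound is attained for every $N$ and $r$}. In particular, there is a
stable system of order $2^{N+1}-2$ which can be reduced to order two, but which
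no method can reduce by even one state while keeping it stable.

For $r\ge2$ the extremal systems have exponentially many modes and small
stability margins. We remove each feature separately. With four modes, order
$N$ can suffice while stability requires order
$\binom{N}{\lfloor N/2\rfloor}$. With a nondeterministic automaton and many
modes, an exponential gap occurs for any prescribed decay rate of the plant and
growth rate of the small models. At the cost of one more mode and one more
automaton state, these lower bounds also hold for models that need only be
stable along admissible sequences.

\textbf{Motivation}
The question arises in at least two settings.

\emph{(1) Simulation and control with the reduced model.}
$L$-equivalence constrains only the responses to the initial state and the
inputs. A rounding error or an observer correction can move the state in any
direction, so a usable model should be stable at least along admissible
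sequences. Without switching constraints this is free, because minimization
preserves stability.

\emph{(2) Removing the constraint.}
A system of order $r$ that is stable along $L$ can be lifted to one of order
$Nr$ that is stable under arbitrary switching \cite{kozyakin,wang}. One might
expect the same order to suffice if the input-output behavior on $L$ must also
be kept. Our examples show that it does not, even for deterministic automata.
The difficulty is that an input may enter at any time, and a linear model does
not know the state of the automaton at that time.

\textbf{Related work}
The closest result is the quasi-minimal realization of Petreczky
\cite{petreczky}, which extends the admissible Markov parameters by zero. Our
upper bound for $r\ge2$ is a discrete-time form of that construction, see
Remark~\ref{rem:prior}. The subset automaton it uses also appears in the study
of path-complete Lyapunov functions \cite{angeli}. Stability along a regular
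language is treated in \cite{wang,philippe}. Balanced truncation preserves
stability under suitable assumptions \cite{balanced,gosea}, but it is not exact.

It is classical that partial realizations of linear systems can be unstable
\cite{byrnes}, and our example for $r=1$ is of this type. We know of no earlier
lower bound for stable $L$-equivalent systems that is superlinear in $N$. The
idea that a small device cannot remember which runs of an automaton are still
alive comes from the determinization lower bound of Kuperberg and Skrzypczak
\cite{ks}. Their argument counts discrete states, and so it does not bound the
dimension of a linear model. We replace it by an argument on subspaces, and we
use a group of symmetries to obtain the exact constant.

\textbf{Outline}
Sections~\ref{sec:not} and~\ref{sec:lss} collect notation and facts on DTLSSs.
Section~\ref{sec:prob} states the problem and the results.
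Section~\ref{sec:up} constructs stable models. Section~\ref{sec:tool} develops
the tool for the lower bounds, which are proved in Section~\ref{sec:low}.
Section~\ref{sec:ex} works out a small instance.

\section{PRELIMINARIES: NOTATION AND TERMINOLOGY}\label{sec:not}

We write $Q^*$ for the set of words over a finite alphabet $Q$, $\varepsilon$
for the empty word and $|v|$ for the length of $v$. If $w=v_1vv_2$, then $v$ is
a \emph{factor} of $w$, and it is a \emph{suffix} if $v_2=\varepsilon$. The set
of suffixes of words of $L$ is ${}_*(L)$. Given square matrices $A_q$ and
$v=q_1\cdots q_k$, we put $A_v=A_{q_k}\cdots A_{q_1}$ and $A_\varepsilon=I$.
Standard basis vectors are written $e_i$, and $\|\cdot\|$ is the Euclidean norm
or the induced matrix norm. All vector spaces are real.

\section{LINEAR SWITCHED SYSTEMS}\label{sec:lss}

The \emph{order} $\dim\Sigma$ of \eqref{eq:sys} is the dimension of its state.
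Its \emph{Markov parameters} are $C_qA_vx_0$ and $C_qA_vB_{q_0}$, where
$q,q_0\in Q$ and $v\in Q^*$. The system is \emph{SISO} if $u$ and $y$ are
scalar. From now on, $L$ is a non-empty set of non-empty words.

\begin{Definition}[$L$-equivalence]
Two DTLSSs are \emph{$L$-equivalent} if their outputs at time $t$ agree for all
inputs whenever $\sigma(0)\cdots\sigma(t)\in L$.
\end{Definition}

Call $C_qA_vx_0$ \emph{admissible} if $vq\in L$, and call $C_qA_vB_{q_0}$
\emph{admissible} if $q_0vq\in{}_*(L)$.

\begin{Lemma}[{\cite[Corollary~1]{source}}]\label{lem:markov}
Two DTLSSs are $L$-equivalent if and only if their admissible Markov parameters
coincide.
\end{Lemma}

\begin{Definition}[Stability]
Let $0<\rho<1$. A DTLSS is \emph{stable with rate $\rho$} if
$\|A_v\|=O(\rho^{|v|})$ over all $v\in Q^*$, and \emph{stable} if this holds
for some such $\rho$. It is \emph{bounded} if $\sup_v\|A_v\|<\infty$. It is
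\emph{$L$-stable}, respectively \emph{$L$-bounded}, if the corresponding
condition holds with $v$ ranging over the factors of words of $L$.
\end{Definition}

A DTLSS is \emph{span-reachable} if the vectors $A_vx_0$ and the columns of the
matrices $A_vB_q$ span its state space. It is \emph{observable} if the matrices
$C_qA_v$ have zero common kernel. By \emph{minimization} we mean restricting to
this span and then factoring out this kernel. The result has the same Markov
parameters and is span-reachable and observable, which is equivalent to being
minimal \cite{pbs}. As a subquotient, it is stable if the original system is.

\begin{Lemma}\label{lem:ext}
If all Markov parameters of a minimal DTLSS are $O(\rho^{|v|})$ with
$0<\rho<1$, then it is stable with rate $\rho$.
\end{Lemma}
\begin{proof}
Form an invertible matrix $P$ from some of the vectors $A_wx_0$ and columns of
$A_wB_q$. Form an invertible matrix $P'$ from rows of the matrices $C_qA_w$.
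Each entry of $P'A_vP$ is an entry of a Markov parameter whose word has length
at least $|v|$.
\end{proof}

\section{STABLE MODEL REDUCTION WITH RESTRICTED SEQUENCES OF DISCRETE MODES}
\label{sec:prob}

\begin{Definition}[Automata]
A nondeterministic finite automaton (NDFA) $\mathcal A$ consists of a finite
state set $S$, an initial state $s_0$, a set $F\subseteq S$ of final states,
and a relation $\to_q$ on $S$ for each $q\in Q$. We write $s\to_vs'$ if a path
from $s$ to $s'$ carries the word $v$, and we then call $v$ a \emph{path
label}. The language of $\mathcal A$ consists of the non-empty words leading
from $s_0$ to $F$. The automaton is \emph{deterministic} if each $\to_q$ is a
partial function, and \emph{strongly connected} if every state can be reached
from every state.
\end{Definition}

Below, $L$ is always the language of the automaton under discussion. We delete
all states that lie on no path from $s_0$ to $F$. The factors of words of $L$
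are then exactly the path labels, and ${}_*(L)$ consists of the labels of paths
ending in $F$.

\begin{Problem}[Stable reduction]\label{prob}
Given a minimal stable DTLSS $\Sigma$ and an NDFA, find a stable DTLSS of
smaller order that is $L$-equivalent to $\Sigma$.
\end{Problem}

Without the word ``stable'', this is \cite[Problem~1]{source}.

\begin{Theorem}[The price of stability]\label{thm:main}
Let $N,r\ge1$, and let $\Phi$ be as in \eqref{eq:phi}.

\emph{(i)} Let $L$ be accepted by an NDFA with $N$ states. If an $L$-stable
DTLSS is $L$-equivalent to a DTLSS of order $r$, then it is $L$-equivalent to a
stable DTLSS of order at most $\Phi(N,r)$.

\emph{(ii)} There are a set of modes depending on $N$ and $r$, a strongly
connected deterministic automaton with $N$ states, and a minimal stable SISO
DTLSS $\Sigma$ of order $\Phi(N,r)$ with the following property. Some DTLSS of
order $r$ is $L$-equivalent to $\Sigma$, but no bounded DTLSS of order less
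than $\Phi(N,r)$ is.
\end{Theorem}

That is, Problem~\ref{prob} can have no solution at all for a system whose
order could otherwise be divided by $2^N-1$.

\begin{Theorem}[Few modes, or large margins]\label{thm:var}
Let $N\ge2$.

\emph{(i)} There are a strongly connected deterministic automaton with $N$
states and a stable SISO DTLSS with four modes which is $L$-equivalent to a
DTLSS of order $N$, but to no bounded DTLSS of order less than
$\binom{N}{\lfloor N/2\rfloor}$.

\emph{(ii)} Let $0<\rho<1<\gamma$ and $r=\lceil4N\gamma^2/\rho^2\rceil$. There
are a strongly connected NDFA with $N$ states and a DTLSS $\Sigma$ with $2^N-1$
modes, $r$ inputs and $r$ outputs, such that $\Sigma$ is stable with rate
$\rho$ and $L$-equivalent to a DTLSS of order $r$, while every $L$-equivalent
DTLSS of order less than $2^N-1$ has a mode with eigenvalue $\gamma$.
\end{Theorem}

\begin{Theorem}[Stability along $L$]\label{thm:weak}
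Each example in Theorems~\ref{thm:main}(ii) and~\ref{thm:var} can be extended
by one automaton state and one mode so that its other stated properties
persist, with the same orders, and no $L$-equivalent DTLSS below the stated
lower bound is even $L$-bounded.
\end{Theorem}

Thus, if the reduced model need only be $L$-stable, the worst-case order for
$N\ge2$ states lies between $\Phi(N-1,r)$ and $\Phi(N,r)$.

\begin{Remark}\label{rem:prior}
In \cite[Remark~1]{source}, the construction of \cite{petreczky} is set aside
because it can multiply the order by a number that depends on the automaton.
Lemma~\ref{lem:subset} below shows that its discrete-time form multiplies the
order by at most $2^N-1$ and preserves stability. By Theorem~\ref{thm:main}, no
exact method that preserves stability has a better worst-case factor.
\end{Remark}

\section{CONSTRUCTION OF STABLE MODELS}\label{sec:up}

In the rest of the paper, $\Sigma_r$ denotes a DTLSS of order $r$ with data
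$A_q,B_q,C_q,x_0$. In this section the automaton has at most $N$ states, and
$0<\rho<1$.

\begin{Lemma}\label{lem:subset}
If the admissible Markov parameters of $\Sigma_r$ are $O(\rho^{|v|})$, then
$\Sigma_r$ is $L$-equivalent to a minimal DTLSS of order at most $(2^N-1)r$
that is stable with rate $\rho$.
\end{Lemma}
\begin{proof}
For $X\subseteq S$, let $Xq$ be the set of $q$-successors of states of $X$.
Take one basis vector $e_X$ for each non-empty $X$, put $e_\emptyset=0$, and
define
\begin{gather*}
\tilde A_q(e_X\otimes x)=e_{Xq}\otimes A_qx,\\
\tilde B_q=e_{Sq}\otimes B_q,\qquad \tilde x_0=e_{\{s_0\}}\otimes x_0.
\end{gather*}
Let $\tilde C_q(e_X\otimes x)$ be $C_qx$ if $Xq$ meets $F$, and zero otherwise.
The admissible Markov parameters of this system are those of $\Sigma_r$, and
all its other Markov parameters vanish. Minimize it and apply
Lemmas~\ref{lem:markov} and~\ref{lem:ext}.
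\end{proof}

For $r=1$ the states of the automaton can be ordered by the size of their
future outputs, and one threshold can then replace the set $X$. The same device
is used to determinize universal graphs in \cite{universal}.

\begin{Lemma}\label{lem:scalar}
If the admissible Markov parameters of $\Sigma_1$ are $O(\rho^{|v|})$, then
$\Sigma_1$ is $L$-equivalent to a stable DTLSS of order at most $N$.
\end{Lemma}
\begin{proof}
For $s\in S$, let $\pi(s)\in[0,\infty]$ be the supremum of
$\rho^{-|v|}\|C_q\||A_v|$ over the words $vq$ leading from $s$ to $F$, with
$\sup\emptyset=0$. Then
\begin{equation}\label{eq:pot}
|A_q|\,\pi(s')\le\rho\,\pi(s)\quad\text{if } s\to_qs' \text{ and } A_q\ne0.
\end{equation}
Let $\Theta$ be the set of finite positive values of $\pi$. Take one basis
vector $e_\theta$ for each $\theta\in\Theta$, and put $e=e_{\max\Theta}$. (If
$\Theta$ is empty, the state space is zero and $e=0$.) Define
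\[
\tilde x_0=ex_0,\quad \tilde B_q=eB_q,\quad \tilde C_qe_\theta=C_q,\quad
\tilde A_qe_\theta=A_qe_{\theta'}.
\]
Here $\theta'$ is the largest element of $\Theta$ with
$|A_q|\theta'\le\rho\theta$, and $\tilde A_qe_\theta=0$ if there is none. Every
$\tilde A_q$ contracts the norm $\sum_\theta\theta|x_\theta|$ by the factor
$\rho$, so the system is stable.

Each of its Markov parameters equals that of $\Sigma_1$ if the successive
thresholds along $v$ all exist, and is zero otherwise. Consider a nonzero
admissible parameter of $\Sigma_1$, and a path that witnesses its
admissibility. Let $t_0,\dots,t_{|v|}$ be the states on the part labelled $v$.
The hypothesis gives $\pi(t_0)<\infty$, because the factor $B_{q_0}$ or $x_0$
is nonzero. All $\pi(t_i)$ are then finite by \eqref{eq:pot}, and they are
positive because the parameter is nonzero. So they lie in $\Theta$. By
\eqref{eq:pot} and induction, the $i$th threshold exists and is at least
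$\pi(t_i)$. Hence the parameter is reproduced.
\end{proof}

\begin{proof}\emph{(Theorem~\ref{thm:main}(i))}
The admissible Markov parameters of an $L$-stable DTLSS decay exponentially,
and the system of order $r$ shares them. Apply Lemma~\ref{lem:subset} or
Lemma~\ref{lem:scalar}.
\end{proof}

Approximate matching is proposed in \cite{source} as a direction for further
work. The next lemma shows that it can help exponentially. Its proof guesses
the run at random, an idea studied for automata in \cite{random}.

\begin{Lemma}\label{lem:approx}
Let the automaton be deterministic, let $\Sigma_r$ be $L$-stable, and let
$0<\delta<1$. There is a stable DTLSS of order at most
$N\lceil N\ln(1/\delta)\rceil r$ each of whose admissible Markov parameters is
that of $\Sigma_r$ multiplied by a number in $[1-\delta,1]$.
\end{Lemma}
\begin{proof}
Put $J=\lceil N\ln(1/\delta)\rceil$. Consider a random process on
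$S\times\{1,\dots,J\}$ whose initial distribution $p_0$ is uniform on
$S\times\{1\}$. On reading $q$ in $(s,i)$, it moves to $(s',i)$ if $s\to_qs'$.
If there is no such $s'$, it draws a uniform element of $S\times\{i+1\}$, or it
is killed if $i=J$. Let $P_q$ be its substochastic transition matrices, acting
on columns. Take the system with data $P_q\otimes A_q$, $p_0\otimes B_q$,
$\mathbf 1\tr\otimes C_q$ and $p_0\otimes x_0$.

Its Markov parameters are those of $\Sigma_r$ times the probability of
surviving $v$. If $v$ labels a path, then each draw hits the current state of
that path with probability at least $1/N$, and after a hit the process follows
the path. So it is killed with probability at most $(1-1/N)^J\le\delta$.

If $P_v\ne0$, then $v$ consists of at most $J$ path labels separated by single
letters. Since $\Sigma_r$ is $L$-stable, $\|A_v\|$ decays exponentially over
such words. The matrices $P_v$ are bounded, so the system is stable.
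\end{proof}

\section{LOWER BOUNDS: PRELIMINARIES}\label{sec:tool}

We will first construct the small model $\Sigma_r$, and then obtain the stable
plant from Section~\ref{sec:up}. Apart from the scalar one, all our examples
have the following form.

\begin{Definition}[Test pair]\label{def:test}
An NDFA $\mathcal A$ and a DTLSS $\Sigma_r$ form a \emph{test pair} if the
following conditions hold.
\begin{enumerate}
\item $\mathcal A$ is strongly connected and $F=S$.
\item There is a mode $0$ for which $\to_0$ is the identity and $A_0=0$.
Moreover $x_0=0$, and $B_q=0$, $C_q=0$ for $q\ne0$.
\item Let $Q_p$ be the set of modes for which $\to_q$ is a permutation of $S$.
As $v$ ranges over $Q_p^*$, the columns of $A_vB_0$ span $\R^r$, and so do the
rows of $C_0A_v$.
\end{enumerate}
\end{Definition}

Fix a test pair, and let $\bar\Sigma$ be any DTLSS that is $L$-equivalent to
$\Sigma_r$. We run the two systems side by side, on pairs $(x,\bar x)$, by
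setting
\[
\hat A_q=\begin{bmatrix}A_q&0\\0&\bar A_q\end{bmatrix},\quad
\hat B=\begin{bmatrix}B_0\\ \bar B_0\end{bmatrix},\quad
\hat C=\begin{bmatrix}C_0&-\bar C_0\end{bmatrix}.
\]

\begin{Notation}
For $s\in S$, let $R_s$ be the span of the columns of $\hat A_v\hat B$, where
$v$ ranges over the labels of paths ending in $s$, including $\varepsilon$. For
non-empty $X\subseteq S$, put
\[
R_X=\bigcap_{s\in X}R_s,\quad R_X^0=R_X\cap\sum_{s\notin X}R_s,\quad
W_X=R_X/R_X^0.
\]
\end{Notation}

Intuitively, $W_X$ is the memory spent on recording that the automaton may be
anywhere in $X$, but nowhere else. By definition,
\begin{equation}\label{eq:inv}
s\to_ws'\ \Longrightarrow\ \hat A_wR_s\subseteq R_{s'}.
\end{equation}

\begin{Definition}[Refilling]
Let $\emptyset\ne X\subsetneq S$. A word $w$ \emph{refills} $X$ if, for each
$s'\in X$, either $s\to_ws'$ for some $s\in X$, or $s\to_ws'$ for all
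$s\notin X$.
\end{Definition}

\begin{Example}[Queues]\label{ex:queue}
Let $S=\{1,\dots,N\}$ and $X=\{i_1<\dots<i_j\}$ with $0<j<N$. The \emph{queue
on $X$} is the partial function that sends all states outside $X$ to $i_1$,
sends $i_k$ to $i_{k+1}$ for $k<j$, and is undefined at $i_j$. A mode acting in
this way refills $X$. Yet no path uses it $N$ times in a row.
\end{Example}

\begin{Lemma}\label{lem:key}
With the notation above, the following hold.

\emph{(i)} The map $(x,\bar x)\mapsto x$ sends $R_S$ onto $\R^r$, so
$\dim W_S\ge r$. The map $(x,\bar x)\mapsto\bar x$ is injective on $\sum_sR_s$.

\emph{(ii)} $\dim\bar\Sigma\ge\sum_{\emptyset\ne X\subseteq S}\dim W_X$.

\emph{(iii)} If $w$ refills $X$, then $\hat A_wR_X^0\subseteq R_X$.
\end{Lemma}
\begin{proof}
\emph{(i)} Each $v\in Q_p^*$ labels a path into every state, so the columns of
$\hat A_v\hat B$ lie in $R_S=W_S$. Their first components span $\R^r$.

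If $v$ is a path label, then so is $0v0$, which therefore belongs to ${}_*(L)$.
Lemma~\ref{lem:markov} gives $\hat C\hat A_v\hat B=0$. Thus $\hat C$ vanishes
on $\sum_sR_s$. By \eqref{eq:inv}, this sum is invariant under the modes of
$Q_p$. If it contains $(x,0)$, then $C_0A_vx=0$ for all $v\in Q_p^*$, and so
$x=0$.

\emph{(ii)} Choose a complement $U_X$ of $R_X^0$ in $R_X$. Suppose that
$\sum_Xz_X=0$, where the vectors $z_X\in U_X$ are not all zero. Choose $X$
minimal under inclusion with $z_X\ne0$. Every other $Y$ with $z_Y\ne0$ contains
some $s\notin X$, and $z_Y\in R_s$. Hence $z_X\in R_X^0$, a contradiction. So
the $U_X$ form a direct sum inside $\sum_sR_s$, whose dimension is at most
$\dim\bar\Sigma$ by (i).

\emph{(iii)} Let $z\in R_X^0$ and $s'\in X$. If $s\to_ws'$ for some $s\in X$,
use $z\in R_s$. Otherwise use $z\in\sum_{s\notin X}R_s$. In both cases
\eqref{eq:inv} gives $\hat A_wz\in R_{s'}$.
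\end{proof}

\begin{Corollary}\label{cor:eig}
If $w$ refills $X$ and $W_X=0$, then every eigenvalue of $A_w$ is an eigenvalue
of $\bar A_w$.
\end{Corollary}
\begin{proof}
By (iii), $R_X$ is invariant under $\hat A_w$. Since $R_X\supseteq R_S$, part
(i) shows that $A_w$ is a quotient of $\hat A_w|_{R_X}$, and that
$\hat A_w|_{R_X}$ is similar to a restriction of $\bar A_w$.
\end{proof}

That is, a model which spends no memory on $X$ has to imitate $\Sigma_r$ along
$www\cdots$, although the automaton may forbid this sequence.

\section{LOWER BOUNDS}\label{sec:low}

Throughout this section $S=F=\{1,\dots,N\}$ and $s_0=1$. For each example we
show that $\Sigma_r$ is $L$-stable. We then bound the order of every
$L$-equivalent $\bar\Sigma$ that satisfies
\begin{equation}\label{eq:bdd}
\sup\{\|\bar A_v\| : v\in(Q\setminus\{0\})^*\}<\infty.
\end{equation}

\textbf{The extremal example}
Let $r\ge2$, and let $G$ be the group of $r\times r$ signed permutation
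matrices. For each non-empty $X\subsetneq S$ take a unit vector
\[
h_X=(\cos\alpha_X,\ \sin\alpha_X,\ 0,\dots,0)\tr,
\]
with distinct angles $\alpha_X\in(0,\pi/4)$. For $X\ne Y$ and $g\in G$ we have
$gh_X\ne\pm h_Y$. So there is $\theta\in(0,1)$ with $|h_Y\tr gh_X|\le\theta$
for all such $X,Y,g$. Fix $\gamma>1$ with $\gamma^N\theta<1$. For
$0<\lambda<1$, consider the test pair with the following modes:
\begin{itemize}
\item the mode $0$, with $B_0=C_0\tr=e_1$;
\item a mode $g$ for each $g\in G$, which acts as the identity on $S$ and has
$A_g=\lambda g$;
\item a mode $q_X$ for each non-empty $X\subsetneq S$, which acts as the queue
on $X$ and has $A_{q_X}=\gamma\,h_Xh_X\tr$.
\end{itemize}
The automaton is deterministic. It is strongly connected because $q_{\{s\}}$
sends all other states to $s$. Condition 3) of Definition~\ref{def:test} holds
because $G$ contains the permutation matrices.

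\begin{Lemma}\label{lem:extremal}
This system $\Sigma_r$ is $L$-stable. If $\lambda$ is close enough to $1$, then
every $L$-equivalent $\bar\Sigma$ satisfying \eqref{eq:bdd} has order at least
$(2^N-1)r$.
\end{Lemma}

Corollary~\ref{cor:eig} already gives $W_X\ne0$ for all proper $X$. To obtain
$\dim W_X\ge r$ we need the following claim. It says that a memory of dimension
less than $r$ can be erased by a signed average of words over $G$, at almost no
loss in the direction $h_X$. For $v=g_1\cdots g_k\in G^*$, write $g_v$ for the
matrix $g_k\cdots g_1$.

\begin{Claim}\label{claim}
Let $h$ be one of the vectors $h_X$, and let $0<\eta<1$. There is $T$ with the
following property. For every space $W$ of dimension less than $r$, all linear
maps $M_g:W\to W$, $g\in G$, and every $z\in W$, there are real numbers $c_v$,
indexed by the words $v\in G^*$ of length at most $T$, with
\[
\sum_v|c_v|\le1,\quad \sum_vc_vM_vz=0,\quad \sum_vc_v\,h\tr g_vh\ge1-\eta.
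\]
\end{Claim}
\begin{proof}\emph{(Claim~\ref{claim})}
Suppose that for each $T$ there is a counterexample. Consider the space of
functions $v\mapsto\xi(M_vz)$ on words of length at most $T$, where $\xi$ is a
linear functional on $W$. The second condition says that $c$ annihilates this
space. By the duality between $\ell^1$ and $\ell^\infty$, the largest value of
the third sum under the first two conditions is the uniform distance from
$v\mapsto h\tr g_vh$ to this space. Hence some $\phi_T(v)=\xi(M_vz)$ satisfies
$|\phi_T(v)-h\tr g_vh|\le1-\eta$ for $|v|\le T$.

A subsequence of $\phi_T$ converges pointwise to a function $\phi$ with
\begin{equation}\label{eq:close}
|\phi(v)-h\tr g_vh|\le1-\eta\quad\text{for all } v\in G^*.
\end{equation}
All $r\times r$ minors of the Hankel matrix $(\phi_T(vw))_{v,w}$ vanish, so the
same is true for $\phi$. From now on, let $W$ be the span of the bounded
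functions $w\mapsto\phi(vw)$. Thus $\dim W<r$. Put
$(M_g\psi)(w)=\psi(gw)$, $z=\phi$ and $\xi(\psi)=\psi(\varepsilon)$. Then
$\phi(v)=\xi(M_vz)$, and no $M_g$ increases the supremum norm.

The closure $\mathcal M$ of the set of block diagonal matrices $(M_v,g_v)$ is
therefore a compact monoid. By \eqref{eq:close}, each $(M,g)\in\mathcal M$
satisfies $|\xi(Mz)-h\tr gh|\le1-\eta$. Take an element of least rank in
$\mathcal M$. Its powers are bounded, so they have an idempotent limit point
$E$, which again has least rank. Every element of $\mathcal G=E\mathcal ME$ is
thus invertible on the image of $E$. A compact semigroup of invertible matrices
is a group, so $\mathcal G$ is a compact group with unit $E$. The second block
of $E$ is $I$, so $(M,g)\mapsto g$ maps $\mathcal G$ onto $G$. Let $\mathcal K$
be the kernel of this map.

Let $\mathcal H\subseteq\mathcal G$ be the closed subgroup on which
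$g=\mathrm{diag}(d_1,\dots,d_r)$ with $d_1=d_2$. There $h\tr gh=d_1$, and hence
$d_1\xi(Mz)\ge\eta$. So the Haar average $z'$ of $d_1Mz$ over $\mathcal H$ is
nonzero, and it satisfies $Mz'=d_1z'$ on $\mathcal H$. In particular, $z'$ lies
in the subspace of $W$ fixed by $\mathcal K$. On this subspace
$G=\mathcal G/\mathcal K$ acts.

Let $D_i\in G$ change the sign of the $i$th coordinate. Then $D_1D_2z'=-z'$,
and $D_iz'=z'$ for $i\ge3$. One of the vectors $z'\pm D_2z'$ is nonzero. It is
negated by exactly one $D_i$ and fixed by the others. Applying permutation
matrices, we obtain such a vector for each $i=1,\dots,r$. These are joint
eigenvectors with distinct lists of eigenvalues, so they are linearly
independent. This contradicts $\dim W<r$.
\end{proof}

\begin{proof}\emph{(Lemma~\ref{lem:extremal})}
Let $v$ be a path label. If it contains the mode $0$, then $A_v=0$. Otherwise,
let it contain $l$ modes from $G$ and the queue modes $q_{X_1},\dots,q_{X_k}$,
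in this order. Between consecutive queue modes, $A_v$ acquires a scalar factor
$h_{X_{i+1}}\tr gh_{X_i}$ with $g\in G$. Its modulus is at most $1$, and at
most $\theta$ if $X_{i+1}\ne X_i$. The modes from $G$ do not move the
automaton, so by Example~\ref{ex:queue} no $N$ consecutive sets $X_i$ are
equal. The set thus changes at least $k/N-1$ times, and
\begin{equation}\label{eq:decay}
\|A_v\|\le\theta^{-1}\lambda^l(\gamma\theta^{1/N})^k.
\end{equation}
Hence $\Sigma_r$ is $L$-stable.

Choose $\eta$ with $\gamma(1-\eta)>1$. Next choose $T$ so that
Claim~\ref{claim} holds for all the vectors $h_X$, and then $\lambda<1$ with
$\gamma(1-\eta)\lambda^T>1$. By \eqref{eq:bdd}, the formula
$|\bar x|=\sup_v\|\bar A_v\bar x\|$, with $v\in(Q\setminus\{0\})^*$, defines a
norm that is not increased by any $\bar A_q$ with $q\ne0$.

Suppose that $\dim W_X<r$ for some non-empty $X\subsetneq S$. By
Lemma~\ref{lem:key}(i), the affine set of vectors $\bar x$ with
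$(h_X,\bar x)\in R_X$ is non-empty and does not contain zero. Take its element
$\bar x$ of least norm $|\bar x|$. The modes $g\in G$ preserve every $R_s$, so
the matrices $\lambda^{-1}\hat A_g$ induce maps $M_g$ on $W_X$. Apply
Claim~\ref{claim} to these maps and to the class of $(h_X,\bar x)$. This gives
\[
p=\sum_vc_v\lambda^{-|v|}\hat A_v(h_X,\bar x)\in R_X^0.
\]
Since $q_X$ refills $X$, Lemma~\ref{lem:key}(iii) shows that $R_X$ contains
$\hat A_{q_X}p$. This vector has the form $(\kappa h_X,\bar x')$, where
\[
\kappa=\gamma\sum_vc_v\,h_X\tr g_vh_X\ge\gamma(1-\eta),\qquad
|\bar x'|\le\lambda^{-T}|\bar x|.
\]
Then $(h_X,\bar x'/\kappa)\in R_X$ and $|\bar x'/\kappa|<|\bar x|$, contrary to
the choice of $\bar x$.

Together with $\dim W_S\ge r$, this proves that $\dim W_X\ge r$ for all $2^N-1$
non-empty sets $X$. Now apply Lemma~\ref{lem:key}(ii).
\end{proof}

\begin{proof}\emph{(Theorem~\ref{thm:main}(ii))}
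For $r\ge2$, let $\Sigma$ be the system that Lemma~\ref{lem:subset} produces
from the extremal example. It is minimal and stable. By
Lemma~\ref{lem:extremal}, its order is exactly $(2^N-1)r$, and no smaller
$L$-equivalent system is bounded.

For $r=1$, take two modes. Mode $0$ sends every state to $1$, and mode $1$
sends $s$ to $s+1$ for $s<N$. Put $A_1=2$, $B_0=C_0=1$ and
$A_0=B_1=C_1=x_0=0$. Every path label of length $N$ contains the mode $0$, so
$\Sigma_1$ is $L$-stable. Any $L$-equivalent $\bar\Sigma$ has
$\bar C_0\bar A_1^k\bar B_0=2^k$ for $0\le k<N$. If $\dim\bar\Sigma<N$, then
the characteristic polynomial $\chi$ of $\bar A_1$ satisfies
$\chi(2)=\bar C_0\chi(\bar A_1)\bar B_0=0$, so \eqref{eq:bdd} fails. Let
$\Sigma$ be the minimization of the system given by Lemma~\ref{lem:scalar}.
\end{proof}

\begin{Remark}
For $r\ge2$, the plant $\Sigma$ inherits from Lemma~\ref{lem:subset} the
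identities $\tilde A_v\tilde B_q=0$ and $\tilde C_q\tilde A_v=0$ whenever $qv$,
respectively $vq$, is not a path label. Since $\Sigma$ is minimal, its
$L$-reachability space in the sense of \cite{source} is the whole state space,
and its $L$-unobservability space is zero. So \cite[Algorithm~3]{source}
removes no state. On this plant the result of that algorithm can be improved by
the factor $2^N-1$, but it cannot be improved at all if stability is kept.
\end{Remark}

\begin{proof}\emph{(Theorem~\ref{thm:var})}
In both parts we give an $L$-stable test pair and take $\Sigma$ from
Lemma~\ref{lem:subset}.

\emph{(i)} Let $r=N$, $j=\lfloor N/2\rfloor$ and $Q=\{0,1,2,3\}$. Mode $1$ acts
on $S$ as the cycle $(1\,2\cdots N)$ and mode $2$ as the transposition
$(1\,2)$. Let $\Pi_1,\Pi_2$ be the corresponding permutation matrices. Mode $3$
acts as the queue on $\{1,\dots,j\}$. Let $h$ be the unit vector in the
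direction $(1,2,\dots,N)\tr$, and put
\begin{gather*}
A_1=\lambda\Pi_1,\quad A_2=\lambda\Pi_2,\quad A_3=\gamma hh\tr,\quad
B_0=C_0\tr=e_1,\\
\theta=1-\frac1{N^3},\qquad\gamma=1+\frac1{2N^4},\qquad
\lambda=1-\frac1{4N^7}.
\end{gather*}
Then $\gamma^N\theta\le\exp(-1/(2N^3))<1$. Bernoulli's inequality gives
$\gamma\lambda^{N^3}\ge\gamma\,(1-1/(4N^4))>1$.

For a permutation matrix $\Pi\ne I$ we have $\|h-\Pi h\|^2\ge2/N^3$, and
therefore $0\le h\tr\Pi h\le\theta$. A path label cannot contain $N$ successive
occurrences of mode $3$ separated only by words that act as the identity. So
\eqref{eq:decay} holds as before, with $k$ counting mode $3$ and $l$ counting
modes $1$ and $2$. Thus $\Sigma_r$ is $L$-stable.

Each adjacent transposition is induced by a word of length at most $N+1$ in
the modes $1,2$. Hence each permutation is induced by one of length at most
$N^3/2$. Given $X$ with $|X|=j$, take such words $v,v'$ that induce mutually
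inverse permutations, with $v$ carrying $X$ onto $\{1,\dots,j\}$. Then $w=v3v'$
refills $X$, and $A_w$ has the eigenvalue $\gamma\lambda^{|v|+|v'|}>1$. If
$\bar\Sigma$ satisfies \eqref{eq:bdd}, then $W_X\ne0$ by
Corollary~\ref{cor:eig}. Lemma~\ref{lem:key}(ii) gives
$\dim\bar\Sigma\ge\binom Nj$.

\emph{(ii)} Put $\theta=\rho/\gamma$. For each non-empty $X\subsetneq S$, draw
$h_X$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's
inequality, a given pair has $|h_X\tr h_Y|>\theta$ with probability at most
$2\exp(-r\theta^2/2)\le2\exp(-2N)$. There are fewer than $4^N/2$ pairs, so we
can fix vectors with $|h_X\tr h_Y|\le\theta$ for all $X\ne Y$.

Take the mode $0$ with $B_0=C_0=I$. For each $X$, take a mode $q_X$ with
$A_{q_X}=\gamma h_Xh_X\tr$, and let $s\to_{q_X}s'$ exactly when $s\notin X$ and
$s'\in X$. The word $q_Xq_X$ is not a path label, so
$\|A_v\|\le\theta^{-1}\rho^{|v|}$ on path labels. If $\dim\bar\Sigma<2^N-1$,
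then Lemma~\ref{lem:key} gives a non-empty $X\subsetneq S$ with $W_X=0$. Since
$q_X$ refills $X$, Corollary~\ref{cor:eig} shows that $\bar A_{q_X}$ has the
eigenvalue $\gamma$.
\end{proof}

\begin{proof}\emph{(Theorem~\ref{thm:weak})}
Add a final state $*$ and a mode $\#$. The new mode sends every old state to
$*$, and it sends $*$ to $s_0$. At $*$, add a loop for each old mode other
than $0$. This preserves strong connectivity and determinism. Let
$L'\supseteq L$ be the new language. Extend $\Sigma$ and $\Sigma_r$ by taking
all three matrices of mode $\#$ to be zero. This affects neither the decay rate
nor the minimality of $\Sigma$.

In both systems the initial state is zero, and only mode $0$ has nonzero input
and output matrices. So a Markov parameter can be nonzero only for a word $0v0$
that avoids $\#$. A path with such a label starts in an old state and never
reaches $*$. The two extended systems are therefore $L'$-equivalent.

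Let $\bar\Sigma$ be $L'$-equivalent to them. Deleting its mode $\#$ gives a
system that is $L$-equivalent to $\Sigma_r$. Every word in the old modes other
than $0$ labels a loop at $*$. So if $\bar\Sigma$ is $L'$-bounded, then
\eqref{eq:bdd} holds, and the lower bounds above apply.
\end{proof}

\section{NUMERICAL EXAMPLE}\label{sec:ex}

For $N=r=2$, the value $\Phi(2,2)=6$ is attained by a test pair that can be
checked by hand. Let modes $1$ and $2$ act as the queues on $\{1\}$ and
$\{2\}$, and let modes $0$ and $3$ act as the identity. The constraint is
simply that modes $1$ and $2$ alternate. Take $B_0=C_0\tr=e_1$ and
\begin{gather*}
A_1=\frac43\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
A_2=\frac23\begin{bmatrix}1&1\\1&1\end{bmatrix},\\
A_3=\frac9{10}\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\end{gather*}
After any number of quarter turns, the image of $A_1$ makes an angle of
$45^\circ$ with that of $A_2$. The system is therefore $L$-stable with rate
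$4/(3\sqrt2)\approx0.943$, and Lemma~\ref{lem:subset} gives a stable
$L$-equivalent system of order at most $6$.

Suppose that a bounded $L$-equivalent system has order at most $5$. Then
$\dim W_X\le1$ for $X=\{1\}$ or $X=\{2\}$, so mode $3$ acts on $W_X$ as a real
scalar $\mu$. The matrix $(\mu^2I-\hat A_3^2)/(1+\mu^2)$ now plays the role of
Claim~\ref{claim}. It maps $R_X$ into $R_X^0$ and does not increase $|\bar x|$.
It multiplies $x$ by $(\mu^2+0.81)/(1+\mu^2)\ge0.81$. Since
$0.81\cdot4/3=1.08>1$, applying the queue mode yields the same contradiction as
in Lemma~\ref{lem:extremal}. The least stable order is thus exactly $6$.

\section{CONCLUSIONS}

Under an $N$-state constraint, preserving stability under arbitrary switching
can raise the order of an exact reduced model from $r\ge2$ to $(2^N-1)r$, and
no further. Asking only for stability along admissible sequences lowers the
worst case at most to $(2^{N-1}-1)r$, and we have not determined its exact
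value. We do not claim that our plants have a common quadratic Lyapunov
function. The price of preserving such a function remains open, as does the
continuous-time problem. It would also be useful to know whether
Lemma~\ref{lem:approx} extends to nondeterministic automata.

\begin{thebibliography}{99}

\bibitem{angeli}
D.~Angeli, N.~Athanasopoulos, R.~M. Jungers, and M.~Philippe.
Path-complete graphs and common Lyapunov functions.
In \emph{Proc. Hybrid Systems: Computation and Control}, 2017.

\bibitem{source}
M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski, and J.~Leth.
Model reduction of linear switched systems by restricting discrete dynamics.
In \emph{Proc. 53rd IEEE Conference on Decision and Control}, pages 4422--4427,
2014. arXiv:1409.1444.

\bibitem{journal}
M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski, and J.~Leth.
Reachability and observability reduction for linear switched systems with
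constrained switching. \emph{Automatica}, 74:162--170, 2016.

\bibitem{byrnes}
C.~I. Byrnes and A.~Lindquist.
The stability and instability of partial realizations.
\emph{Systems \& Control Letters}, 2:99--105, 1982.

\bibitem{universal}
T.~Colcombet, N.~Fijalkow, P.~Gawrychowski, and P.~Ohlmann.
The theory of universal graphs for infinite duration games.
\emph{Logical Methods in Computer Science}, 18(3), 2022.

\bibitem{gosea}
I.~V. Gosea, M.~Petreczky, A.~C. Antoulas, and C.~Fiter.
Balanced truncation for linear switched systems. arXiv:1712.02158, 2017.

\bibitem{random}
T.~A. Henzinger, A.~Prakash, and K.~S. Thejaswini.
Resolving nondeterminism with randomness.
In \emph{Proc. Mathematical Foundations of Computer Science}, 2025.

\bibitem{kozyakin}
V.~Kozyakin.
The Berger--Wang formula for the Markovian joint spectral radius.
\emph{Linear Algebra and its Applications}, 448:315--328, 2014.

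\bibitem{ks}
D.~Kuperberg and M.~Skrzypczak.
On determinisation of good-for-games automata. In \emph{Proc. ICALP}, 2015.

\bibitem{petreczky}
M.~Petreczky.
Realization theory for linear and bilinear switched systems: a formal power
series approach. Part~I. \emph{ESAIM: Control, Optimisation and Calculus of
Variations}, 17:410--445, 2011.

\bibitem{pbs}
M.~Petreczky, L.~Bako, and J.~H. van Schuppen.
Realization theory of discrete-time linear switched systems.
\emph{Automatica}, 49:3337--3344, 2013.

\bibitem{balanced}
M.~Petreczky, R.~Wisniewski, and J.~Leth.
Balanced truncation for linear switched systems.
\emph{Nonlinear Analysis: Hybrid Systems}, 10:4--20, 2013.

\bibitem{philippe}
M.~Philippe, R.~Essick, G.~E. Dullerud, and R.~M. Jungers.
Stability of discrete-time switching systems with constrained switching
sequences. \emph{Automatica}, 72:242--250, 2016.

\bibitem{wang}
Y.~Wang, N.~Roohi, G.~E. Dullerud, and M.~Viswanathan.
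Stability analysis of switched linear systems defined by regular languages.
\emph{IEEE Transactions on Automatic Control}, 62:2568--2575, 2017.

\end{thebibliography}
\end{document}
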